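# Exact Convergence Rates for Common Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Common Gradient Descent (CGD) trains on grouped data by up-weighting the groups whose gradients agree with the average gradient. Piratla, Netrapalli and Sarawagi (2022) proved that it finds an $\epsilon$-stationary point of the group-average loss in $O(\epsilon^{-4})$ iterations. We determine its worst-case error under their assumptions, up to absolute constants, for every horizon, every weight step size, and every parameter step size up to $1/L$. The best choice takes $\Theta(\epsilon^{-2})$ iterations. We do the same when each group loss is smooth and bounded. With the two step sizes held in a fixed ratio, as in the original theorem, the complexity then improves to $\Theta(\epsilon^{-3})$, and to $\Theta(\epsilon^{-5/2})$ under a Lipschitz Hessian. These results concern the unmodified algorithm. Finally, tempering the weights gives the optimal $O(\epsilon^{-2})$ rate for every weight step size, without a Lipschitz assumption.

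## 1 Introduction

Piratla et al. (2022) proposed CGD for training under sub-population shift. It keeps one weight per group, updates the weights multiplicatively using gradient inner products, and steps along the weighted gradient. Their main theorem assumes $G$-Lipschitz group losses whose average is $L$-smooth and bounded by $B$. It guarantees an average gradient of norm at most $\epsilon$ within $O(BLG^2/\epsilon^4)$ iterations. Gradient descent needs only $O(BL/\epsilon^2)$, so one would like to know how much of the gap is really caused by reweighting.

The difficulty is that the weighted gradient can be large where the average gradient is small. The original proof bounds it by $G$ at every step, which forces a parameter step size of order $\epsilon^2$. Our main tool for doing better is the following observation.

*CGD is gradient descent on its own weighted loss, and that loss can change quickly only when the average gradient is large.*

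Together with a potential argument and matching hard instances, this gives the iteration counts in Table 1.

| Assumptions | Step sizes chosen freely | Step sizes in a fixed ratio |
|---|---|---|
| Those of Piratla et al. | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-4})$ |
| Also each group loss smooth and bounded | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-3})$ |
| Also a Lipschitz Hessian for the average | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-5/2})$ |

*Table 1: Worst-case complexity of unmodified CGD. The earlier guarantee is $O(\epsilon^{-4})$ in every cell.*

## 2 Method

**Problem statement.** Let $\ell_1,\dots,\ell_k$ be differentiable losses on a Euclidean space, and let $\mathcal R=\frac1k\sum_i\ell_i$. At the iterate $\theta^t$, write
$$g_i^t=\nabla\ell_i(\theta^t),\qquad g^t=\nabla\mathcal R(\theta^t),\qquad s_i^t=\langle g_i^t,g^t\rangle .$$
CGD starts from the uniform weights $\alpha^0=u$ and iterates
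$$\alpha_i^{t+1}=\frac{\alpha_i^te^{\beta s_i^t}}{\sum_j\alpha_j^te^{\beta s_j^t}},\qquad d^t=\sum_i\alpha_i^{t+1}g_i^t,\qquad \theta^{t+1}=\theta^t-\eta d^t. \tag{1}$$
This is the update analyzed by Piratla et al., with $\beta$ denoting their $\eta_\alpha$. Their pseudocode uses the sum of the gradients in place of $g^t$, which only rescales $\beta$.

We study three nested classes of problems.

- $\mathcal C_1$: each $\ell_i$ is $G$-Lipschitz, $\mathcal R$ is $L$-smooth, and $|\mathcal R|\le B$. These are the original assumptions.
- $\mathcal C_2$: in addition, each $\ell_i$ is $L$-smooth and $|\ell_i|\le B$.
- $\mathcal C_3$: in addition, $\nabla^2\mathcal R$ is $\rho$-Lipschitz.

**Tempered CGD.** Our last theorem concerns a variant that changes only the weight update:
$$\alpha_i^{t+1}\propto\big(\alpha_i^te^{\beta s_i^t}\big)^{1/(1+\beta\tau_t)},\qquad \tau_t=\tfrac32\,\eta L\max_i\|g_i^t-g^t\|^2. \tag{2}$$
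It uses no additional gradients, and the correction $\beta\tau_t$ is of second order in the step sizes. Setting $\tau_t=0$ recovers (1).

## 3 Convergence Analysis

**Definition 1.** An $\epsilon$-first order stationary point ($\epsilon$-FOSP) is a point $\theta$ with $\|\nabla\mathcal R(\theta)\|\le\epsilon$. The worst-case error of CGD on $\mathcal C_j$ is
$$E_j(\eta,\beta,T)=\sup\ \min_{0\le t<T}\|g^t\|^2,$$
where the supremum is over the dimension, the number of groups, the losses in $\mathcal C_j$, and $\theta^0$.

Let $G_*=\min\{G,\sqrt{LB}\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Theorem 1.** *For all $L,G,B>0$, $0<\eta\le1/L$, $\beta>0$ and $T\ge1$,*
$$E_1\asymp\min\Big\{G_*^2,\ \frac{B}{\eta T}+G^2\min\{\eta L,\ \beta LB\}\Big\},$$
$$E_2\asymp\min\Big\{G_*^2,\ \frac{B}{\eta T}+G_*^2\min\{\eta L,\ (\beta LB)^2\}\Big\}.$$
*Moreover, CGD with $\eta=1/L$ finds an $\epsilon$-FOSP within $\lceil16BL/\epsilon^2\rceil$ iterations if*
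$$\beta\le\frac{\epsilon^2}{48LBG^2}\ \text{ on }\mathcal C_1,\qquad\text{or}\qquad \beta\le\frac{\epsilon}{3LBG_*}\ \text{ on }\mathcal C_2.$$

Thus the original iteration bound improves by a factor of order $G^2/\epsilon^2$, for the same algorithm under the same assumptions. The two formulas show that both thresholds on $\beta$ are sharp up to constants when $\epsilon/G_*$ is small.

These choices let $\beta/\eta$ shrink with $\epsilon$, so the weights adapt ever more slowly relative to the parameters. The step sizes of Piratla et al. instead have the fixed ratio $\beta/\eta=L/(2G^2)$. The next theorem treats fixed ratios.

**Theorem 2.** *Fix $\kappa,L,G,B,\rho>0$. Let $T_j(\epsilon)$ be the least $T$ such that $E_j(\eta,\kappa\eta,T)\le\epsilon^2$ for some $\eta\in(0,1/L]$. As $\epsilon\to0$,*
$$T_1=\Theta(\epsilon^{-4}),\qquad T_2=\Theta(\epsilon^{-3}),\qquad T_3=O(\epsilon^{-5/2}).$$
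*Also $T_3=\Omega(\epsilon^{-5/2})$ whenever $L,G,B,\rho$ exceed a constant depending only on $\kappa$.*

Tempering removes the conflict between fast weights and fast convergence.

**Theorem 3.** *Suppose only that $\mathcal R$ is $L$-smooth and $\Delta=\mathcal R(\theta^0)-\inf\mathcal R<\infty$. For every $\beta>0$ and $0<\eta\le1/L$, tempered CGD satisfies*
$$\sum_{t\ge0}\|g^t\|^2\le 4\Delta/\eta .$$

With $\eta=1/L$, it finds an $\epsilon$-FOSP within $\lceil4L\Delta/\epsilon^2\rceil$ iterations, for all $\epsilon$ simultaneously. This order is optimal: in high dimension, every algorithm needs $\Omega(L\Delta/\epsilon^2)$ gradient queries on some $L$-smooth function with initial gap at most $\Delta$ (Carmon et al., 2020).

*Proof outline.* The potential $V_t=\mathcal R(\theta^t)-\inf\mathcal R+\frac\eta\beta KL(u,\alpha^t)$ satisfies
$$V_{t+1}\le V_t-\eta\|g^t\|^2+\tfrac12\eta^2L\|d^t\|^2$$
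for every $\beta$. On $\mathcal C_1$, Pinsker's inequality bounds $\|d^t-g^t\|^2$ by a multiple of $V_{t+1}$, and an induction keeps the potential bounded. Tempering cancels this term outright. On $\mathcal C_2$, descent on the weighted loss gives
$$\tfrac\eta2\sum_{t<T}\|d^t\|^2\le2B+\beta BG\sum_{t<T}\|g^t\|.$$
On $\mathcal C_3$, the trapezoid rule and a shift of the summation index gain another factor of $\eta$. Appendix A gives the full argument. The lower bounds use the instances of Section 4.

## 4 Qualitative Analysis

Three constructions account for all the lower bounds. Throughout, $\chi$ is a fixed, compactly supported $C^\infty$ function with $\chi(x)=x$ on $[-4,4]$.

### 4.1 Identical groups setup: *small parameter steps are slow*

Let $C$ bound $\chi$ and its first three derivatives, and let $B'=B/C$. Give every group the loss $B'\chi(\zeta\theta/B')$ on $\mathbb R$. This instance lies in $\mathcal C_2$ if $0<\zeta\le G_*/C$, and in $\mathcal C_3$ for all sufficiently small $\zeta$.

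From $\theta^0=0$, we have $\theta^t=-t\eta\zeta$ and $g^t=\zeta$ as long as $t\eta\zeta^2\le B'$. Therefore
$$E_1\ge E_2\gtrsim\min\{G_*^2,\ B/(\eta T)\}. \tag{3}$$

### 4.2 Two-group setup: *the weights can oscillate forever*

In this instance the weight passes back and forth between two groups. The iterate swings along one coordinate while following a negative slope along the other. Small ripples between consecutive iterates cancel the decrease that the slope predicts.

**Proposition 1.** *Let $0<\eta\le1/L$ and $\beta>0$. There are instances with two groups on $\mathbb R^2$ such that, for all $t\ge0$,*
$$\|g^t\|^2\gtrsim\min\{LB,\ \eta LG^2,\ \beta LBG^2\}\quad\text{in }\mathcal C_1,$$
$$\|g^t\|^2\gtrsim G_*^2\min\{\eta L,\ (\beta LB)^2\}\quad\text{in }\mathcal C_2.$$

The proof is in Appendix B.

### 4.3 Four-group setup: *rare bursts undo slow progress*

A Lipschitz Hessian limits the height of a ripple to the cube of the step length, so long steps matter most. We make the weights circle the uniform distribution and release the iterate in short, fast bursts.

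**Proposition 2.** *There is an absolute constant $C$ with the following property. For every $\beta=\eta\in(0,1/2]$, some instance in $\mathcal C_3$ with $L=G=B=\rho=C$ and four groups on $\mathbb R$ has $|g^t|\ge\eta^2/2$ for all $t$. For all sufficiently small $\eta$, the value $\mathcal R(\theta^t)$ increases infinitely often.*

The proof is in Appendix C. Piratla et al. describe CGD as decreasing $\mathcal R$ monotonically. Proposition 2 shows that this can fail at arbitrarily small step sizes. Their formal theorem does not assert monotonicity and is unaffected.

## 5 Related Work

The closest result is Theorem 1 of Piratla et al. (2022), and we know of no later improvement for update (1). The potential $V_t$ is implicit in their proof.

**Data mixing.** DoGE (Fan et al., 2024) uses essentially the same weight update for language models. GRAPE (Fan et al., 2025) adds task weights and states an $O(1/T)$ rate toward Pareto optimality in a strongly convex setting. Das et al. (2026) analyze a bilevel validation objective with strongly convex domain losses, and show that one parameter step per weight update can fail for that objective. These results do not cover nonconvex stationarity of $\mathcal R$.

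**Multi-task optimization.** CAGrad (Liu et al., 2021) already attains $O(\epsilon^{-2})$ for the average loss. It solves a convex subproblem at each step, constraining its direction to lie within $c\|g^t\|$ of $g^t$ for some $c<1$. CGD has no such constraint, and the instances of Sections 4.2 and 4.3 exploit this. Theorem 3 reaches the same order with closed-form multiplicative weights.

**Techniques.** Our first lemma is an instance of the three-point identity of Chen and Teboulle (1993). Telescoping a weighted loss while paying for changes in the weights is familiar from multi-objective optimization (Zhou et al., 2022). Marumo and Takeda (2024) use the trapezoid inequality for Lipschitz Hessians. Update (2) has the form of entropy-regularized multiplicative weights (Cen et al., 2021); our contribution there is the choice of $\tau_t$. Prescribing gradients through disjoint bumps is in the spirit of Whitney (1934).

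## 6 Conclusion

We determined the worst-case error of CGD on two classes of losses, and its complexity exponent on a third. The $O(\epsilon^{-4})$ guarantee improves to $O(\epsilon^{-2})$ under the original assumptions. At a fixed ratio of step sizes, the sharp exponents are $4$, $3$ and $5/2$.

**Limitations and Future work:** Like the original theorem, our results assume exact gradients and concern update (1). They do not cover the loss-scaled cosine scores used in the experiments of Piratla et al. The lower bounds are for constant step sizes with $\eta\le1/L$. We have not studied how tempering affects worst-group accuracy.

# Appendix

Auxiliary notation is local to each appendix.

## A Proofs of Theorems 1–3

We use Pinsker's inequality $\|p-q\|_1^2\le2KL(p,q)$. We also use that an $L$-smooth $f$ with $|f|\le B$ satisfies $\|\nabla f\|^2\le2L(f-\inf f)\le4LB$. Unmarked sums run over $0\le t<T$.

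### A.1 The potential

Let $K_t=KL(u,\alpha^t)$ and $V_t=\mathcal R(\theta^t)-\inf\mathcal R+\frac\eta\beta K_t\ge0$. Note that $K_0=0$.

**Lemma 1.** *Let $\mathcal R$ be $L$-smooth and bounded below, and let $\eta\le1/L$. Under the weight update (2) with any $\tau_t\ge0$,*
$$\langle g^t,d^t\rangle-\|g^t\|^2\ge\frac{K_{t+1}-K_t}{\beta}+\tau_t\|\alpha^{t+1}-u\|_1^2, \tag{4}$$
$$V_{t+1}\le V_t-\eta\|g^t\|^2+\tfrac12\eta^2L\|d^t\|^2-\eta\tau_t\|\alpha^{t+1}-u\|_1^2, \tag{5}$$
$$V_{t+1}\le V_t-\tfrac\eta4\|g^t\|^2+\tfrac32\eta^2L\|d^t-g^t\|^2-\eta\tau_t\|\alpha^{t+1}-u\|_1^2. \tag{6}$$

*Proof.* Up to an additive term independent of $i$,
$$\beta s_i^t=\log(\alpha_i^{t+1}/\alpha_i^t)+\beta\tau_t\log(\alpha_i^{t+1}/u_i).$$
Multiply by $\alpha_i^{t+1}-u_i$ and sum over $i$ to get
$$\beta\langle g^t,d^t-g^t\rangle=KL(\alpha^{t+1},\alpha^t)+K_{t+1}-K_t+\beta\tau_t\big(KL(\alpha^{t+1},u)+K_{t+1}\big).$$
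Pinsker's inequality gives (4). Smoothness gives
$$\mathcal R(\theta^{t+1})\le\mathcal R(\theta^t)-\eta\langle g^t,d^t\rangle+\tfrac12\eta^2L\|d^t\|^2,$$
and hence (5). For (6), use $\|d^t\|^2\le\frac32\|g^t\|^2+3\|d^t-g^t\|^2$ and $\eta L\le1$. ∎

*Proof of Theorem 3.* Since $d^t-g^t=\sum_i(\alpha_i^{t+1}-u_i)(g_i^t-g^t)$, we have
$$\|d^t-g^t\|\le\|\alpha^{t+1}-u\|_1\max_i\|g_i^t-g^t\|.$$
By the choice of $\tau_t$, the last two terms of (6) have a nonpositive sum. Telescope, using $V_0=\Delta$. ∎

From here on, $\tau_t=0$ and $V_0\le2B$.

### A.2 Upper bounds on $\mathcal C_1$

Summing (5) with $\|d^t\|\le G$ gives
$$E_1\le\frac{2B}{\eta T}+\frac{\eta LG^2}{2}. \tag{7}$$
We next show that
$$E_1\le\max\Big\{\frac{16B}{\eta T},\ 48\beta LBG^2\Big\}. \tag{8}$$
Let $m=\min_{t<T}\|g^t\|^2$ and $q=3\eta\beta LG^2$. Suppose that $m>48\beta LBG^2$, that is, $\eta m/8>2Bq$. Since $m\le4LB$, we have $\beta G^2<1/12$, and so $q<1/4$.

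Pinsker's inequality gives $\|d^t-g^t\|^2\le2G^2K_{t+1}\le2G^2\beta V_{t+1}/\eta$. By (6), for $t<T$,
$$V_{t+1}\le V_t-\eta m/4+qV_{t+1}.$$
If $V_t\le2B$, then $(1-q)V_{t+1}\le2B-2Bq$, so $V_{t+1}\le2B$. By induction this holds for all $t<T$. Hence $V_{t+1}\le V_t-\eta m/8$, and summing gives $m\le16B/(\eta T)$. This proves (8).

### A.3 Upper bound on $\mathcal C_2$

By Pinsker's inequality and (1),
$$\|\alpha^{t+1}-\alpha^t\|_1^2\le KL(\alpha^{t+1},\alpha^t)+KL(\alpha^t,\alpha^{t+1})=\beta\langle s^t,\alpha^{t+1}-\alpha^t\rangle .$$
Since $\|s^t\|_\infty\le G\|g^t\|$, it follows that
$$\|\alpha^{t+1}-\alpha^t\|_1\le\beta G\|g^t\|. \tag{9}$$

Let $W_t=\sum_i\alpha_i^t\ell_i(\theta^t)\in[-B,B]$. Replacing $\alpha^t$ by $\alpha^{t+1}$ raises this value by at most $\beta BG\|g^t\|$. The parameter update is a gradient step on the $L$-smooth function $\sum_i\alpha_i^{t+1}\ell_i$, so it lowers the value by at least $\frac\eta2\|d^t\|^2$. Summing over $t$,
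$$\tfrac\eta2\sum\|d^t\|^2\le2B+\beta BG\sum\|g^t\|. \tag{10}$$
Now sum (5), insert (10), and use $\eta L\le1$:
$$\eta\sum\|g^t\|^2\le4B+\eta\,(\beta LBG)\sum\|g^t\|.$$
The inequality $ab\le(a^2+b^2)/2$ then gives
$$\frac1T\sum\|g^t\|^2\le\frac{8B}{\eta T}+(\beta LBG)^2. \tag{11}$$

### A.4 Upper bound on $\mathcal C_3$

Let $M=L^2+\rho G$, and assume $\eta^2M\le1$ and $\beta G^2\le1/2$. We show that
$$\frac1T\sum\|g^t\|^2\le\frac{20B}{\eta T}+(\eta\beta MBG)^2. \tag{12}$$
Put $D_t=\langle g^t,d^t\rangle=\langle s^t,\alpha^{t+1}\rangle$. The error bound for the trapezoid rule, applied along the segment from $\theta^t$ to $\theta^{t+1}$, gives
$$\mathcal R(\theta^{t+1})-\mathcal R(\theta^t)\le-\tfrac\eta2D_t-\tfrac\eta2\langle g^{t+1},d^t\rangle+\tfrac1{12}\rho\eta^3\|d^t\|^3. \tag{13}$$
Using smoothness of each $\ell_i$ and then (9),
$$\begin{aligned}\langle g^{t+1},d^t\rangle&\ge\langle s^{t+1},\alpha^{t+1}\rangle-\eta L\|d^t\|\|g^{t+1}\|\\&\ge D_{t+1}-\beta G^2\|g^{t+1}\|^2-\eta L\|d^t\|\|g^{t+1}\|\\&\ge D_{t+1}-\|g^{t+1}\|^2-\tfrac12\eta^2L^2\|d^t\|^2.\end{aligned}$$
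By (4), $\sum_{t=0}^n(D_t-\|g^t\|^2)\ge0$ for every $n$. Therefore
$$\sum D_t\ge\sum\|g^t\|^2,\qquad \sum\big(D_{t+1}-\|g^{t+1}\|^2\big)\ge-D_0\ge-4LB.$$
Sum (13), and use these bounds, $\|d^t\|\le G$ and (10):
$$\tfrac\eta2\sum\|g^t\|^2\le4B+\tfrac14\eta^3M\sum\|d^t\|^2\le5B+\tfrac\eta2(\eta\beta MBG)\sum\|g^t\|.$$
Again $ab\le(a^2+b^2)/2$ gives (12).

### A.5 Combining the bounds

*Proof of Theorem 1.* We always have $\|g^t\|^2\le4G_*^2$. Together with (7) and (8), this gives the upper bound on $E_1$. In $\mathcal C_2$ every loss is $2G_*$-Lipschitz, so (7) and (11) hold with $2G_*$ in place of $G$. This gives the upper bound on $E_2$. The explicit iteration count follows from (8) and this version of (11).

For the lower bounds, take the larger of (3) and the bound in Proposition 1. ∎

*Proof of Theorem 2.* Up to constants depending on the fixed parameters, Theorem 1 says that $E_1$ is $\min\{1,\frac1{\eta T}+\eta\}$ and $E_2$ is $\min\{1,\frac1{\eta T}+\eta^2\}$. This gives $T_1$ and $T_2$. Taking $\eta=c\sqrt\epsilon$ in (12), for a small constant $c$, gives $T_3=O(\epsilon^{-5/2})$.

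For the lower bound on $T_3$, replace each loss in Proposition 2 by $\kappa^{-1}\ell_i(\sqrt\kappa\,\theta)$. CGD with step sizes $(\eta,\kappa\eta)$ then has the same weights as before, while its iterates and gradients are divided by $\sqrt\kappa$. The new instance lies in $\mathcal C_3$ once $L,G,B,\rho\ge C_\kappa$. We take $C_\kappa\ge2$, so that every $\eta\le1/L$ is covered.

Thus $E_3\le\epsilon^2$ forces $\eta=O(\sqrt\epsilon)$. The instance of Section 4.1 with $\zeta=2\epsilon$ then forces $T=\Omega(1/(\eta\epsilon^2))=\Omega(\epsilon^{-5/2})$. ∎

## B Proof of Proposition 1

We first work in normalized units.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $0<\eta\le1$, $\beta>0$, $\gamma\ge2/\sqrt\eta$ and $Y\ge\max\{1,\sqrt\eta/(\beta\gamma^2)\}$. There are $C^\infty$ functions $\mathcal R,h$ on $\mathbb R^2$ with*
$$|\mathcal R|\le C_0\Big(Y+\frac1{\beta\gamma^2}\Big),\qquad\|\nabla\mathcal R\|\le C_0,\qquad\|\nabla^2\mathcal R\|\le C_0,$$
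$$|h|\le\frac{C_0\gamma Y}{\sqrt\eta},\qquad\|\nabla h\|\le C_0\gamma,\qquad\|\nabla^2h\|\le\frac{C_0\gamma\sqrt\eta}{Y},$$
*and a starting point from which CGD on $\ell_\pm=\mathcal R\pm h$ has $\|g^t\|\ge1$ for all $t$.*

*Proof.* We prescribe a trajectory and then fit $\mathcal R$ to it.

**Step 1: the trajectory.** Set
$$A=\frac1{\gamma\sqrt\eta},\qquad\omega=\frac\eta Y,\qquad X=\frac{\sqrt\eta}{2\sin(\omega/2)},\qquad\mu=\frac1{\beta\gamma^2X}.$$
Then $A\le\frac12$, $\omega\le\eta$, $1\le Y/\sqrt\eta\le X\le2Y/\sqrt\eta$, and $\mu\le1$. Define
$$\sigma_t=\sin\omega t,\qquad\phi_t=\omega(t+\tfrac12),\qquad z_t=\operatorname{artanh}(A\sigma_t),\qquad p_t=\frac{z_{t+1}-z_t}{\beta\gamma},$$
$$\xi_t=\frac{\eta z_t}{\beta\gamma X},\qquad\theta^t=(x_t,y_t)=\big(X(\cos\phi_t-\xi_t),\ Y\phi_t\big).$$
Since $|z_t|\le2A|\sigma_t|$, we have $|\xi_t|\le2\sqrt\eta|\sigma_t|$ and $|x_t|\le3X$. The identity $\cos\phi_{t+1}-\cos\phi_t=-2\sin(\omega/2)\sigma_{t+1}$ gives
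$$\theta^{t+1}-\theta^t=(-\eta p_t-\sqrt\eta\,\sigma_{t+1},\ \eta). \tag{14}$$

Let $h(x,y)=\gamma X\chi(x/X)$. It obeys the stated bounds, and $\nabla h(\theta^t)=(\gamma,0)$. Suppose that
$$\nabla\mathcal R(\theta^t)=(p_t,-1)\quad\text{for all }t. \tag{15}$$
Then CGD follows this trajectory, with weights $\alpha_\pm^t\propto e^{\pm z_t}$. Indeed, $z_0=0$, and the weight update adds $\beta\gamma p_t$ to $z_t$. The direction is then $d^t=(p_t+\gamma\tanh z_{t+1},-1)$, in agreement with (14). It remains to construct $\mathcal R$ satisfying (15) and the stated bounds.

**Step 2: an approximate fit.** Let $a=1-A^2\cos^2(\omega/2)\ge3/4$, and define
$$P(c)=\frac1{\beta\gamma}\operatorname{artanh}\frac{c}{\gamma X(a+A^2c^2)}.$$
We have $\sigma_{t+1}-\sigma_t=(\sqrt\eta/X)\cos\phi_t$ and $\sigma_t\sigma_{t+1}=\cos^2(\omega/2)-\cos^2\phi_t$. The subtraction formula for $\tanh$ therefore gives $p_t=P(\cos\phi_t)$.

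For every real $c$, the argument of $\operatorname{artanh}$ has modulus at most $1/(2A\gamma X\sqrt a)\le1/\sqrt3$. Its derivative in $c$ has modulus at most $4/(3\gamma X)$. Hence $P$ is smooth, $|P'|\le2\mu\le2$, and $|p_t|\le2$.

Let $U(c)=\int_0^cP$, and define
$$F(x,y)=XU(\chi(x/X))-2Y\chi(x/X)\sin(y/Y)+\tfrac Y2\sin(2y/Y).$$
Since $X\ge Y\ge1$, we have $|F|\lesssim X\mu+Y$, $\|\nabla F\|\lesssim1$ and $\|\nabla^2F\|\lesssim1$. On the trajectory,
$$\nabla F(\theta^t)=\Big(P(\cos\phi_t-\xi_t)-\tfrac{2Y}X\sin\phi_t,\ \ -1+2\xi_t\cos\phi_t\Big).$$
Put $r_t=\sqrt\eta|\sigma_t|+\eta\le2$ and $e_t=(p_t,-1)-\nabla F(\theta^t)$. Using $Y/X\le\sqrt\eta$ and $|\sin\phi_t|\le|\sigma_t|+\eta/2$, we obtain $\|e_t\|\le10r_t$.

**Step 3: the iterates are separated.** We claim that $r_t\le7\|\theta^s-\theta^t\|$ whenever $s\ne t$. Let $n=|s-t|$, so that $\|\theta^s-\theta^t\|\ge|y_s-y_t|=\eta n\ge\eta$.

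- If $\omega n\ge|\sigma_t|/2$, then $\eta n=Y\omega n\ge\sqrt\eta|\sigma_t|/2$.
- Otherwise, every $\sigma_j$ with $|j-t|\le n$ has the sign of $\sigma_t$ and modulus at least $|\sigma_t|/2$. Summing (14) between $s$ and $t$ gives $\sqrt\eta|\sigma_t|/2\le|x_s-x_t|+2\eta n$.

In both cases $\sqrt\eta|\sigma_t|\le6\|\theta^s-\theta^t\|$, which proves the claim. Consequently, the closed balls of radius $r_t/15$ around the points $\theta^t$ are pairwise disjoint. They form a locally finite family because $y_t\to\infty$.

**Step 4: an exact fit.** Fix a $C^\infty$ function $\psi$ that equals $1$ near the origin and is supported in the ball of radius $1/15$. Set
$$\mathcal R(\theta)=F(\theta)+\sum_{t\ge0}\langle e_t,\theta-\theta^t\rangle\,\psi\Big(\frac{\theta-\theta^t}{r_t}\Big).$$
The $t$-th summand has gradient $e_t$ at $\theta^t$. Its value, gradient and Hessian are everywhere $O(r_t^2)$, $O(r_t)$ and $O(1)$. The supports are disjoint, so (15) and the stated bounds hold. ∎

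**Rescaling.** Let $L',G',B',G_*'$ be $L,G,B,G_*$ divided by $2C_0$. For a gradient level $\zeta>0$, put
$$\bar\eta=\eta L',\qquad\bar\beta=\beta\zeta^2,\qquad\bar B=L'B'/\zeta^2.$$
Let $\bar\ell_\pm=\bar{\mathcal R}\pm\bar h$ come from Lemma 2 with step sizes $(\bar\eta,\bar\beta)$, and define
$$\ell_\pm(\theta)=\frac{\zeta^2}{L'}\,\bar\ell_\pm\Big(\frac{L'\theta}{\zeta}\Big).$$
CGD on $\ell_\pm$ with step sizes $(\eta,\beta)$ follows the rescaled trajectory, so $\|g^t\|\ge\zeta$ for all $t$. Values, gradients and Hessians are multiplied by $B'/\bar B$, $\zeta$ and $L'$, respectively.

*For $\mathcal C_1$,* choose
$$\zeta^2=\min\{\eta L'G'^2/4,\ \beta L'B'G'^2,\ L'B'\},\qquad\gamma=G'/\zeta,\qquad Y=\bar B.$$
The three terms of the minimum ensure $\gamma\ge2/\sqrt{\bar\eta}$, $Y\ge1/(\bar\beta\gamma^2)$ and $Y\ge1$, so Lemma 2 applies. The average loss is $C_0L'$-smooth and bounded by $2C_0B'=B$. Each gradient has norm at most $C_0\zeta(1+\gamma)\le G$.

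*For $\mathcal C_2$,* choose
$$\zeta=G_*'\min\{\tfrac12\sqrt{\eta L'},\ \beta L'B'\},\qquad\gamma=G_*'/\zeta,\qquad Y=\sqrt{\bar\eta}\,\bar B/\gamma.$$
Then $\gamma\ge2/\sqrt{\bar\eta}$, $\bar B\ge\gamma^2$ and $\bar B/\gamma\ge1/(\bar\beta\gamma^2)$. These imply both conditions on $Y$. Lemma 2 gives $|\bar{\mathcal R}|,|\bar h|\le C_0\bar B$ and $\|\nabla^2\bar h\|\le C_0\gamma^2/\bar B\le C_0$. Hence each $\ell_\pm$ is bounded by $B$, $L$-smooth and $G_*$-Lipschitz.

In both cases $\zeta^2$ has the order claimed in Proposition 1. ∎

## C Proof of Proposition 2

All constants in this appendix are absolute. Set $N=\lceil\pi/\eta^3\rceil$, $\delta=\pi/N$ and $\zeta=\delta/\eta$. Then $\eta^2/2\le\zeta\le\eta^2\le1/4$.

**Step 1: reduction to a sequence of weights.** Index the groups by $\sigma\in\{\pm1\}^2$, and let $\ell_\sigma=\mathcal R+\langle\sigma,h\rangle$ with $h:\mathbb R\to\mathbb R^2$. Let
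$$\Phi(x,y)=\log\cosh x+\log\cosh y.$$
This function is even, convex and $1$-smooth, and its gradient is bounded. Under weights proportional to $e^{\langle\sigma,z\rangle}$, the mean of $\sigma$ is $\nabla\Phi(z)$.

Given points $z_t\in\mathbb R^2$ with $z_0=0$, define
$$H_t=\frac{z_t-z_{t+1}}\delta,\qquad\Delta_t=\delta+\frac{\langle\nabla\Phi(z_{t+1}),z_{t+1}-z_t\rangle}\zeta,\qquad\theta^t=\sum_{j<t}\Delta_j.$$
Substitution in (1) shows that CGD with $\beta=\eta$ has iterates $\theta^t$ and weights $\alpha^t_\sigma\propto e^{\langle\sigma,z_t\rangle}$, provided that
$$\mathcal R'(\theta^t)=-\zeta,\qquad h'(\theta^t)=H_t\qquad\text{for all }t. \tag{16}$$

**Step 2: a curve of weights.** For $\lambda\in[\frac12,\frac32]$, let $w(\phi,\lambda)$ be the point on the ray of angle $\phi$ at which $\Phi=\lambda$. The radial derivative of $\Phi$ is positive away from $0$. So $w$ is smooth, with bounded derivatives up to order two. Also $w(\phi+\pi,\lambda)=-w(\phi,\lambda)$.

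Let
$$q(\phi)=\frac1{4\zeta}\operatorname{sech}\Big(\frac{\sin\phi}\zeta\Big),$$
and let $\bar q$ be its mean over the period $\pi$. We have $\zeta|q'|\le q$. Using $\sin\phi\ge2\phi/\pi$ on $[0,\pi/2]$ gives $\bar q\le\pi/8<1/2$. Thus $b(\phi)=\int_0^\phi(q-\bar q)$ is $\pi$-periodic, with $|b|\le2$.

Fix a nondecreasing $C^\infty$ function $\nu$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $r\ge0$, define
$$\phi(r)=\int_0^r\nu(x-1/\zeta)\,dx,\qquad\lambda(r)=1+\zeta b(\phi(r)),$$
$$z(r)=\nu(\zeta r)\,w(\phi(r),\lambda(r)),\qquad v(r)=1+(\Phi\circ z)'(r)/\zeta.$$
We claim that
$$v\ge\tfrac12,\qquad\|z'\|\lesssim1,\qquad\|z''\|\lesssim v. \tag{17}$$
For $r\le1/\zeta$, we have $z=\nu(\zeta r)w(0,1)$. There $1\le v\lesssim1$, $\|z'\|\lesssim\zeta$ and $\|z''\|\lesssim\zeta^2$.

For $r\ge1/\zeta$, we have $\Phi(z)=\lambda$ and $0\le\phi'\le1$. Hence
$$v=1+(q(\phi)-\bar q)\phi'\ge\tfrac12+q(\phi)\phi',\qquad|\lambda'|\lesssim1,\qquad|\lambda''|\lesssim1+q(\phi)\phi'.$$
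The chain rule now gives (17).

**Step 3: discretization.** Take $z_t=z(\delta t)$. By (17),
$$|v'|\lesssim(\|z'\|^2+\|z''\|)/\zeta\lesssim v/\zeta.$$
So $v$ varies by a bounded factor on any interval of length $2\delta\le\zeta$. Convexity and smoothness of $\Phi$ give
$$0\le\Delta_t-\int_{\delta t}^{\delta(t+1)}v\le\frac{\|z_{t+1}-z_t\|^2}{2\zeta}\lesssim\delta.$$
Together with (17) and $v\lesssim1/\zeta$, this yields
$$\Delta_t\asymp\int_{\delta t}^{\delta(t+1)}v\asymp\delta v(\delta t)\lesssim\eta,\qquad\|H_t\|\lesssim1,\qquad\|H_{t+1}-H_t\|\lesssim\Delta_t. \tag{18}$$
In particular, $\theta^t$ increases to infinity.

Let $t_1$ be the first index with $\delta t_1\ge1/\zeta+1$. For $t\ge t_1$ we have $z_{t+N}=-z_t$, and so $H_{t+N}=-H_t$ and $\Delta_{t+N}=\Delta_t$. Let $\Lambda$ and $Q$ be the sums of $\Delta_t$ and of $\Delta_t^3$ over one such period. The integral of $v$ over a period is $\pi$, so $\Lambda\asymp1$.

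In the periodic regime, $v\gtrsim1/\zeta$ whenever $\phi$ is within $2\zeta$ of a multiple of $\pi$. Such an interval has length $4\zeta<\pi$ and contains at least $1/\eta$ grid points $\delta t$. Each of them has $\Delta_t\gtrsim\eta$. Therefore $Q\gtrsim\eta^2$.

The steps before $t_1$ split into two parts.

- Those with $\delta(t+2)\le1/\zeta$ have total length $O(1/\zeta)$, and satisfy $\|H_t\|,\|H_{t+1}\|\lesssim\zeta$.
- The rest have total length $O(1)$. This follows from (18), since $v\lesssim1$ before $1/\zeta$, while $v=1+(b\circ\phi)'$ afterwards and $b$ is bounded.

**Step 4: the losses.** Let $h(0)=0$. Let $h'$ vanish on $(-\infty,-1]$ and linearly interpolate the points $(-1,0)$ and $(\theta^t,H_t)$, $t\ge0$. By (18), $h'$ is bounded and $O(1)$-Lipschitz. The two-part split shows that $h=O(1)$ up to $\theta^{t_1}$. Beyond that point, $h'(\theta+\Lambda)=-h'(\theta)$, so $h$ is $2\Lambda$-periodic and remains $O(1)$.

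Put $m=\zeta\Lambda/Q\lesssim1$. Define $\mathcal R$ by $\mathcal R(0)=0$ and
$$\mathcal R'(\theta)=-\zeta\,\nu(\theta+1)+m\sum_{t\ge t_1}\Delta_t^2\,\nu'\Big(\frac{\theta-\theta^t}{\Delta_t}\Big).$$
The $t$-th summand is supported on $[\theta^t,\theta^{t+1}]$ and vanishes to all orders at the endpoints. Hence (16) holds, and $\mathcal R'$, $\mathcal R''$ and $\mathcal R'''$ are $O(1)$.

Up to $\theta^{t_1}$, we have $|\mathcal R|\le\zeta(1+\theta^{t_1})\lesssim1$. For $t\ge t_1$,
$$\mathcal R(\theta^{t+1})-\mathcal R(\theta^t)=-\zeta\Delta_t+m\Delta_t^3. \tag{19}$$
These increments sum to zero over a period, by the choice of $m$. So $\mathcal R$ is $\Lambda$-periodic beyond $\theta^{t_1}$, and is $O(1)$ everywhere. The instance therefore lies in $\mathcal C_3$ with absolute constants, and $|g^t|=\zeta\ge\eta^2/2$ for all $t$.

Finally, the mean of $\Delta_t$ over a period is $\Lambda/N\lesssim\eta^3$, while its maximum is $\gtrsim\eta$. For small $\eta$ the step lengths are thus not all equal, so the increments (19) cannot all vanish. Since they sum to zero, at least one is positive in every period. ∎
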